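# Local Modes of Full Bayesian Periodic Radial Basis Networks Are Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study radial basis networks with an unknown number of neurons on a torus of any fixed dimension. The basis function has finite smoothness, as the periodic cubic does, and the centres are chosen from a fine grid resolved by the inputs. We prove that if the penalised least squares error cannot be reduced by changing a bounded number of neurons, then it is within a constant factor of the global minimum, up to the cost of one neuron. This holds for all responses, with no incoherence condition.

We then consider the hierarchical prior of Andrieu, de Freitas and Doucet, with the scale of the amplitude hyper-prior set to a large power of the sample size. We assume a bounded target, Gaussian noise and an input density bounded above and below. With high probability, every local posterior mode satisfies an oracle inequality for both error and size. On average over polynomially many iterations, a birth-and-death reversible jump sampler satisfies the same inequality, from any starting point and without annealing. With block moves, a cubic number of iterations suffices. We make no claim about mixing times.

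## 1 Introduction

Chen, Cowan and Grant (1991) trained radial basis function (RBF) networks by adding centres one at a time and refitting all the amplitudes [1]. Holmes and Mallick (1998) used the reversible jump algorithm of Green (1995) to search over centres within a Bayesian model [2,3]. Andrieu, de Freitas and Doucet (2000) introduced a full hierarchical prior, integrated out the amplitudes and stated a geometric convergence theorem [4]. They reported networks that were both accurate and small. Their rate is unspecified, however, so it does not exclude a chain that spends every feasible run in a poor local mode.

Later work has addressed parts of this question. Qin (2023) gave general conditions for geometric ergodicity of trans-dimensional chains [5]. McDonald and Barron (2024) obtained polynomial-time sampling for heavily overparameterised networks [6]. Nguyen, Westerhout and Arbel (2026) proved near-minimax contraction of exact network posteriors [7]. That a good posterior need not be easy to reach is illustrated by the hitting time lower bounds of Tan et al. (2024) for additive trees [8].

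Guarantees for local search over regressors usually rest on eigenvalue conditions on the design [9,10]. These fail for RBFs, since nearby neurons are almost collinear. Kelner et al. (2021) handle ill-conditioned Gaussian designs of low treewidth by preconditioning [11]. DeVore and Ron (2010) constructed good free-centre approximations from wavelet expansions [12], and greedy kernel methods have known rates over smoothness classes [13,14]. To our knowledge, no earlier result compares the outcome of local search with the best multivariate network for the individual target.

We obtain two results of this kind, for periodic basis functions of finite smoothness and centres on a fine grid. The first is that all local optima, with respect to changes of boundedly many neurons, are good (Theorems 1 and 2). The second is that the reversible jump sampler attains their accuracy and parsimony in polynomially many iterations (Theorem 3). The Bayesian statements require a sufficiently diffuse amplitude hyper-prior and the sampling assumptions of Section 2.

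The reason lies in the integration of the amplitudes. After refitting, the correlation of the residual with a candidate neuron is a Sobolev function of the candidate's centre, and it vanishes at every current centre. Multiplication by a cutoff preserves these zeros, however they are arranged. A global improvement can therefore be split into local ones.

The patching argument follows Whitney's method as developed by Fefferman, Israel and Luli (2014) [15]. We also use the annulus decomposition of Grigor'yan, Netrusov and Yau (2004) [16] and the local stationarity principle of Liu et al. (2024) [17]. All proofs are in the appendices.

## 2 Problem statement

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d$ fixed. We observe

$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,N. \tag{1}$$

The $x_i$ are i.i.d. with a density bounded above and away from zero on $\mathbb T$. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of the inputs, and $|f|\le f_{\max}$. Inputs in the box $[0,1/2]^d$ can be brought to this form by giving their coordinates random signs, in which case $f$ is the even extension of the target.

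The basis function $\phi$ is real and even. For some integer $\tau>d$, its Fourier coefficients satisfy

$$|\hat\phi(\omega)|\asymp(1+\|\omega\|)^{-\tau},\qquad \omega\in\mathbb Z^d. \tag{2}$$

The main example is the *polyharmonic* function, with $\hat\phi(0)=1$ and $\hat\phi(\omega)=\|\omega\|^{-\tau}$ otherwise. The values $\tau=d+1,\,d+2,\,d+3$ give the periodic linear, thin-plate and cubic bases. Periodised Matérn kernels with integer $\tau$ also satisfy (2).

Write $\phi_z=\phi(\cdot-z)$ and $V_X=\operatorname{span}\{\phi_z:z\in X\}$. The candidate centres form the grid $Z=h\mathbb Z^d/\mathbb Z^d$, where $h$ is the smallest power of two for which $p=|Z|\le N/\log^2N$. Throughout, $N$ is sufficiently large.

Let $\|\cdot\|_2$ be the $L^2(\mathbb T)$ norm and $\|g\|_N^2=N^{-1}\sum_ig(x_i)^2$. The inputs *resolve the grid* if

$$\kappa^{-1}\|g\|_2\le\|g\|_N\le\kappa\|g\|_2\qquad\text{for all }g\in V_Z. \tag{3}$$

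Under (1), this holds with high probability for a fixed $\kappa$ (Lemma 4). It places no bound on correlations between neurons.

For $X\subset Z$, let $\hat g_X$ be the least squares fit in $V_X$. Define its error, and the gain from adding a set $Y$, by

$$R(X)=\|y-\hat g_X\|_N^2,\qquad G(Y|X)=R(X)-R(X\cup Y).$$

## 3 Bayesian model and aims

We use the hierarchy of [4], with one output, no linear term and centres in $Z$:

- Given $\Lambda$, the number of neurons $k$ is Poisson$(\Lambda)$ truncated to $\{0,\dots,p\}$, and $\Lambda\sim\mathcal Ga(1/2+\varepsilon_1,\varepsilon_2)$.
- The set of centres $X$ is a uniform $k$-subset of $Z$.
- The amplitudes are $\mathcal N(0,\sigma^2\delta^2\mathbf I_k)$.
- $\sigma^2\sim\mathcal{IG}(v_0/2,\gamma_0/2)$ and $\delta^2\sim\mathcal{IG}(\alpha_{\delta^2},\beta_{\delta^2})$.

The values $\varepsilon_1,\varepsilon_2,\alpha_{\delta^2}>0$ and $v_0,\gamma_0\ge0$ are arbitrary and fixed, so Jeffreys' prior is allowed. We take

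$$\beta_{\delta^2}=N^b,\qquad b\ge b_0,$$

where $b_0$ is a sufficiently large constant.

Constants, including $b_0$ and those implied by $\lesssim$, may depend on $d$, $\phi$, the density bounds, $\sigma_0$, $f_{\max}$ and the fixed hyper-parameters. They do not depend on $N$, on $b$ or otherwise on $f$.

### 3.1 Integration of the amplitudes and noise variance

Let $\mathbf D_X=(\phi_z(x_i))_{i\le N,\,z\in X}$ and

$$NR_\delta(X)=\min_a\{\|y-\mathbf D_Xa\|^2+\delta^{-2}\|a\|^2\}.$$

The conjugate integrations of [4] give

$$\pi(X,\Lambda,\delta^2)\propto \frac{p(k|\Lambda)\,p(\Lambda)\,p(\delta^2)}{\binom pk\det(\mathbf I+\delta^2\mathbf D_X'\mathbf D_X)^{1/2}}\,\bigl(\gamma_0+NR_\delta(X)\bigr)^{-(N+v_0)/2}. \tag{4}$$

We write $\pi(X)$ for the marginal posterior of the centres.

### 3.2 Local moves and samplers

Distances on $\mathbb T$ are taken in the maximum norm, and $B(z,r)$ is the closed ball. Let $q$ be the least power of two with $q\ge\tau$. A *scale* is a power of two $\ell\in[qh,1/16]$. Put

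$$Z_\ell=(\ell/q)\mathbb Z^d/\mathbb Z^d\subset Z,\qquad S(z,\ell)=Z_\ell\cap B(z,2^{11}\ell).$$

A *block* is a set $C=S(z,\ell)\cup S(z,\ell')$ with $z\in Z$. It has at most $M=2(2^{12}q+1)^d$ points. There are two kinds of *local move*:

- A **block birth** replaces $X$ by $X\cup C$.
- A **pruning** has a further parameter $j\in\{1,\dots,32\}$. Among the points of $X$ at distance at least $j\ell/16$ from $z$, let $J$ be the $M+1$ nearest to $z$, with ties broken in a fixed order. The move replaces $X$ by $(X\setminus J)\cup C$. If there are too few such points, it does nothing.

There are $O(p\log^2N)=O(N)$ local moves, and each changes at most $m=2M+1$ centres. We call $X$ a *near-mode* if no local move multiplies $\pi(X)$ by $N^{m+1}$ or more. In particular, every local maximum of $\pi$ with respect to changes of at most $m$ centres is a near-mode.

**Sampler I (single births and deaths).** Draw $(\Lambda,\delta^2)$ from their conditional posterior given $X$. With probability $1/4$, propose adding a uniformly chosen unused centre. With probability $1/4$, propose deleting a uniformly chosen current centre. Accept by the Metropolis–Hastings rule for (4). In all other cases, keep $X$.

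**Sampler II (block moves).** With probability $1/4$, propose a uniformly chosen local move. With probability $1/4$, propose $X\triangle U$, where $U$ is uniform among the subsets of $Z$ of size at most $m$. Otherwise keep $X$. Accept by the Metropolis–Hastings rule for $\pi(X)$ and this mixture proposal.

An iteration of either sampler uses polynomial-size linear algebra and one-dimensional integrals or draws. From the $i$-th state $X^{(i)}$ we obtain a network $f^{(i)}$ by drawing the remaining parameters from their conditional posterior.

### 3.3 Estimation aims

Put $t=(\log N)/N$. Our benchmark is

$$\rho_N(f)=\inf_{Y\subset\mathbb T\text{ finite}}\Bigl\{\operatorname{dist}_2(f,V_Y)^2+(|Y|+1)t\Bigr\}+\operatorname{dist}_2(f,V_Z)^2. \tag{5}$$

The infimum is the usual trade-off between approximation error and number of parameters. It runs over all networks: their centres may lie off the grid and arbitrarily close together, and their amplitudes are unrestricted. The last term is the error that remains when all $p$ candidate neurons are used.

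## 4 Local optimality and convergence theorems

The first theorem is deterministic. Write $\bar R(X)=R(X)-R(Z)$.

**Theorem 1** *Assume (2) and (3). There is a constant $K=K(d,\phi,\kappa)$ such that the following hold for every $y\in\mathbb R^N$.*

*(a) For all $X,Y\subset Z$, there are blocks $C_1,\dots,C_n$, with $n\le K|Y|$, such that*

$$G(Y|X)\le K\sum_{i=1}^nG(C_i|X). \tag{6}$$

*(b) Let $\lambda>0$, and suppose that no local move decreases $R(X)+\lambda|X|$. Then, for every $Y\subset Z$,*

$$R(X)\le R(Y)+K\lambda|Y|,\qquad \bar R(X)+\lambda|X|\le K\bigl(\bar R(Y)+\lambda(|Y|+1)\bigr).$$

**Proof.** See Appendix B. ∎

Inequality (6) is a block form of the weak submodularity of [10], with a constant that does not deteriorate as the grid is refined. It also applies to the block version of the algorithm in [1]. If one starts from $\emptyset$ and repeatedly adds the best block, then after $i$ steps

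$$R(X)\le R(Y)+e^{-i/(K^2|Y|)}R(\emptyset)$$

for every nonempty $Y\subset Z$.

**Theorem 2** *Under the assumptions of Sections 2 and 3, there is an event $\Omega_N$, determined by the data and of probability at least $1-1/N$, with the following property. On $\Omega_N$, for every near-mode $X$, every $Y\subset Z$ and every $g\in V_Y$,*

$$\|\hat g_X-f\|_2^2+|X|t\lesssim\|f-g\|_2^2+\|f-g\|_N^2+b(|Y|+1)t. \tag{7}$$

*Moreover,*

$$\mathbb E\Bigl[\mathbb I_{\Omega_N}\max_{X\text{ near-mode}}\bigl(\|\hat g_X-f\|_2^2+|X|t\bigr)\Bigr]\lesssim b\,\rho_N(f). \tag{8}$$

**Proof.** See Appendix C. ∎

**Theorem 3** *Under the same assumptions, run Sampler I for $T\ge N^{m(b+1)+3}$ iterations, or Sampler II for $T\ge N^3$ iterations. The initial state is arbitrary and may depend on the data. Then*

$$\mathbb E\Bigl[\mathbb I_{\Omega_N}\frac1T\sum_{i=0}^{T-1}\bigl(\|f^{(i)}-f\|_2^2+|X^{(i)}|t\bigr)\Bigr]\lesssim b\,\rho_N(f). \tag{9}$$

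*In particular, if $\bar f$ is the average of the $f^{(i)}$, truncated at $\pm f_{\max}$, then $\mathbb E\|\bar f-f\|_2^2\lesssim b\,\rho_N(f)$.*

**Proof.** See Appendix D. ∎

## 5 Demonstration: spatially inhomogeneous functions

Free centres are most useful when the roughness of the target varies from place to place. The Sobolev spaces $W^{s,r}$ with $r<2$ describe this situation. For non-integer $s$ we use the Slobodeckij norm.

**Corollary 1** *In Theorem 3, let $\phi$ be polyharmonic. Suppose that $\|f\|_{W^{s,r}(\mathbb T)}\le L$, where $1<r\le2$ and $d/r<s\le\tau$. Then, with constants that also depend on $s$, $r$ and $L$,*

$$\mathbb E\|\bar f-f\|_2^2\lesssim b\Bigl(\frac{\log N}N\Bigr)^{\frac{2s}{2s+d}},\qquad \mathbb E\Bigl[\frac{\mathbb I_{\Omega_N}}T\sum_{i<T}|X^{(i)}|\Bigr]\lesssim b\Bigl(\frac N{\log N}\Bigr)^{\frac d{2s+d}}.$$

**Proof.** See Appendix E. ∎

The first bound is the minimax rate up to the logarithm, and neither the prior nor the sampler uses $s$ or $r$. For the periodic cubic with two inputs, the counterpart of the robot arm model in [4], it covers smoothness up to $s=5$. Wavelet thresholding is known to adapt in this way [18]. The new point is that a finite run of the reversible jump sampler does so too.

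## 6 Conclusions

For periodic basis functions of finite smoothness, refitting the amplitudes makes the choice of centres a benign problem up to constant factors. A network that fits badly can be improved by a bounded number of births, and one that is too large can be pruned locally. Under a diffuse amplitude hyper-prior, the sampler crosses the intervening barriers in polynomially many iterations.

The constants are large and grow rapidly with $d$, as does the exponent for Sampler I. We have not treated non-periodic basis functions near a boundary, samplers with continuous centres, or analytic basis functions such as the Gaussian. It also remains open whether Theorem 3 holds with $\beta_{\delta^2}$ fixed, as in the experiments of [4].

## Appendix A: Duality and cutoffs

In Appendices A and B, constants depend only on $d$, $\phi$ and $\kappa$. Let $H=H^\tau(\mathbb T)$, whose elements are continuous. Put

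$$\|v\|_U^2=\sum_{|\gamma|\le\tau}\int_U|\partial^\gamma v|^2,\qquad \|v\|_H=\|v\|_{\mathbb T}.$$

By (2), $w\mapsto\phi*w$ is an isomorphism from $L^2$ onto $H$, and $(\phi*w)(z)=\langle w,\phi_z\rangle$. For $g\in L^2$, define $L_g\in H^*$ by $L_g(\phi*w)=\langle g,w\rangle$. Then $\|L_g\|\asymp\|g\|_2$. If $g=\sum a_z\phi_z$, then $L_g(v)=\sum a_zv(z)$. Since $w\perp V_Y$ exactly when $\phi*w$ vanishes on $Y$,

$$\operatorname{dist}_2(g,V_Y)\asymp\sup\{L_g(v):\|v\|_H\le1,\ v|_Y=0\}. \tag{10}$$

A *cutoff at scale $\ell$* is a smooth function $\chi$ with $|\partial^\gamma\chi|\lesssim\ell^{-|\gamma|}$ for $|\gamma|\le\tau$.

**Lemma 1** *Let $\ell$ be a scale and $U$ a closed cube with side in $[\ell,8\ell]$. If $v\in H$ vanishes on $Z_\ell\cap U$, then $\|v\|_{L^2(U)}\lesssim\ell^\tau\|v\|_U$, and $\|\chi v\|_U\lesssim\|v\|_U$ for every cutoff $\chi$ at scale $\ell$.*

**Proof.** By the Bramble–Hilbert lemma [19] and Sobolev embedding, there is a polynomial $P$ of degree less than $\tau$ with

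$$\|\partial^\gamma(v-P)\|_{L^2(U)}\lesssim\ell^{\tau-|\gamma|}\|v\|_U\quad(|\gamma|\le\tau),\qquad \sup_U|v-P|\lesssim\ell^{\tau-d/2}\|v\|_U.$$

The cube contains a product array of $\tau^d$ consecutive points of $Z_\ell$. This array determines $P$, and on it $|P|\lesssim\ell^{\tau-d/2}\|v\|_U$. Scaling and equivalence of norms on polynomials give $\|\partial^\gamma P\|_{L^2(U)}\lesssim\ell^{\tau-|\gamma|}\|v\|_U$. The same bound therefore holds for $\partial^\gamma v$. Leibniz's rule completes the proof. ∎

For a closed dyadic cube $Q$ of side $\ell_Q$, let $cQ$ be its concentric dilate. Two cubes are *neighbours* if they touch. Suppose that some cubes are called *admissible*, in such a way that $Q'$ is admissible whenever $Q$ is admissible and $3Q'\subset3Q$. Start from all dyadic cubes of a given scale, and subdivide each until it is admissible or has side $qh$.

**Lemma 2** *In the resulting partition, the sides of neighbours differ by a factor of at most two. There are cutoffs $\chi_Q$ at scale $\ell_Q$, supported in $Q^*=\frac98Q$, with $\sum_Q\chi_Q=1$. Each $Q^*$ meets only $Q$ and its boundedly many neighbours.*

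**Proof.** Suppose that $Q'$ touches $Q$ and $\ell_{Q'}\le\ell_Q/4$. Then $Q$ is admissible, and the triple of the parent of $Q'$ lies in $3Q$. That parent would not have been subdivided, a contradiction. The claim about $Q^*$ follows. Finally, take nonnegative bumps equal to one on $Q$ and supported in $Q^*$, and divide by their sum. ∎

## Appendix B: Proof of Theorem 1

### B.1 Births

We prove (a), and may assume that $Y\ne\emptyset$. For $z\in Z$, put $u(z)=\langle y-\hat g_X,\phi_z\rangle_N$. This vanishes on $X$. For any $C\subset Z$,

$$G(C|X)=\max_{0\ne g=\sum_{X\cup C}a_z\phi_z}\frac{\bigl(\sum a_zu(z)\bigr)^2}{\|g\|_N^2}\asymp\min\{\|v\|_H^2:v=u\text{ on }X\cup C\}. \tag{11}$$

The last step uses $\|g\|_N\asymp\|L_g\|$ and the dual formula for a minimum norm interpolant. We shall build an interpolant on $X\cup Y$ from interpolants on $O(|Y|)$ sets $X\cup C$, where each $C$ is a block.

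**Step 1: labels.** Apply Lemma 2, starting at scale $1/16$ and calling $Q$ admissible if $3Q\cap Y=\emptyset$. Give each cube of side $1/16$ in the partition a label of its own. Give every other cube the label $E(Q)=Y\cap9Q$.

In the latter case the parent of $Q$ is not admissible, and its triple lies in $7Q$. Hence there is a point

$$e\in E(Q)\cap7Q,\qquad\text{with }B(e,\ell_Q)\subset9Q. \tag{12}$$

**Step 2: there are $O(|Y|)$ labels.** It suffices to count labels $E\subset Y$ of diameter $D>0$. Order $Y$ as $\mu_1,\mu_2,\dots$, choosing each point as far as possible from its predecessors. Let $r_i$ be its distance from them, with $r_1=\infty$.

The points with $r_i>D/4$ form a $D/4$-net of $Y$. Choose net points within $D/4$ of the two ends of a diameter of $E$. They are distinct, and the later one, $\mu_i$, satisfies

$$D/4<r_i\le3D/2,\qquad\operatorname{dist}(\mu_i,E)\le D/4.$$

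Charge $E$ to $i$, and let $Q$ be a cube with label $E$, so that $\ell_Q\ge D/9$.

If $\ell_Q\le10D$, then $Q$ has side comparable to $r_i$ and lies within $O(r_i)$ of $\mu_i$. There are $O(1)$ such cubes. If $\ell_Q>10D$, then (12) gives

$$E\subset B(\mu_i,5r_i)\subset B(e,10D)\subset9Q,$$

so $E=Y\cap B(\mu_i,5r_i)$ is determined by $i$. Each index is therefore charged $O(1)$ times.

**Step 3: one block for each label.** Call $Q$ an *interface cube* if $\ell_Q=qh$ or if some neighbour has a different label. We claim that each label $E$ has a block $C_E$ such that

$$C_E\supset Z_{\ell_{Q'}}\cap3Q' \tag{13}$$

whenever $Q'$ equals or neighbours an interface cube with label $E$.

For the label of a cube of side $1/16$, the block $S(0,1/32)=Z_{1/32}$ will do. For $E\subset Y$, set

$$D_E=\max(\operatorname{diam}E,\,qh),\qquad\Delta_E=\min(\operatorname{dist}(E,Y\setminus E),\,1/16).$$

Every cube with label $E$ has $D_E/9\le\ell_Q\le D_E+\Delta_E$, the upper bound coming from (12).

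Suppose that $4D_E<\ell_Q<\Delta_E/32$, and let $Q'$ be a neighbour of $Q$. Then $\ell_{Q'}<1/16$. All of $9Q'$ lies within $15\ell_Q<\Delta_E$ of $E$, so $E(Q')\subset E$. By (12), $7Q'$ meets $E$. Since $\operatorname{diam}E\le\ell_{Q'}$, it follows that $E(Q')=E$. Thus $Q$ is not an interface cube.

The interface cubes with label $E$ therefore fall into two groups, with sides in $[D_E/9,4D_E]$ and in $[\Delta_E/32,4\Delta_E/3]$. Within a group, sides differ by a factor of at most $64$.

Fix $z\in E$. For a nonempty group, let $\ell$ be the smallest side among its cubes and their neighbours. If $Q$ is in the group and $Q'$ equals or neighbours $Q$, then

$$3Q'\subset B(z,9\ell_Q)\subset B(z,2^{11}\ell),\qquad Z_{\ell_{Q'}}\subset Z_\ell.$$

So $S(z,\ell)$ serves the whole group, and two such sets give $C_E$.

**Step 4: patching.** By (11), there are functions $v_E$ equal to $u$ on $X\cup C_E$, with $\|v_E\|_H^2\lesssim G(C_E|X)$. Put

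$$v=\sum_Q\chi_Qv_{E(Q)}.$$

Every $v_E$ vanishes on $X$, so $v$ does too. If $\mu\in Y$ and $\chi_Q(\mu)\ne0$, then $Q$ is not admissible. It therefore has side $qh$, and (13) gives $\mu\in C_{E(Q)}$. Hence $v=u$ on $X\cup Y$.

On a cube $Q$ we have

$$v=v_{E(Q)}+\sum_{Q'}\chi_{Q'}\bigl(v_{E(Q')}-v_{E(Q)}\bigr),$$

where the sum is over neighbours with a different label. For each such neighbour, both $Q$ and $Q'$ are interface cubes. By (13), the difference in brackets vanishes on $Z_{\ell_Q}\cap Q$. Lemma 1 gives $\|v\|_Q^2\lesssim\sum_E\|v_E\|_Q^2$. Summing over $Q$ and using (11),

$$G(Y|X)\lesssim\|v\|_H^2\lesssim\sum_E\|v_E\|_H^2\lesssim\sum_EG(C_E|X).$$

Together with Step 2, this proves (a). ∎

### B.2 Pruning

For an annulus $A=\{x:r_1\le|x-x_0|<r_2\}$ with $r_1\ge0$, write $2A=\{x:r_1/2\le|x-x_0|<2r_2\}$. We use the following theorem of [16].

> Consider a metric space whose balls are precompact, and in which every ball is covered by at most $n_0$ balls of half its radius. Let $\nu$ be a finite, nonzero, non-atomic Radon measure on it. For every $n\ge1$, there are $n$ annuli $A_i$, each carrying at least a fraction $c/n$ of the mass of $\nu$, such that the $2A_i$ are disjoint. The constant $c>0$ depends only on $n_0$.

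**Lemma 3** *There is a constant $K_0$ with the following property. Let $X,Y\subset Z$ and $g\in V_Y$, and suppose that $k=|X|\ge K_0(|Y|+1)$. Then some pruning, with block $C$, gives a set $X'$ with $|X'|\le k-1$ and*

$$R(X')-R(X)\le\eta+2\sqrt{\eta\,G(C|X)},\qquad\text{where }0\le\eta\lesssim\|\hat g_X-g\|_N^2/k. \tag{14}$$

**Proof.** *Choice of annulus.* Let $W\in H$ represent the functional $L_{\hat g_X-g}$, so that $\|W\|_H\asymp\|\hat g_X-g\|_N$. Let $\nu$ spread a unit mass uniformly over the cube of side $h$ around each point of $X$. Put $M_1=M+1+(81q)^d$, and apply the theorem with $n=\lfloor ck/M_1\rfloor$. Each annulus has mass at least $M_1$.

Discard the annuli for which $2A$ meets $Y$. There are at most $|Y|$ of them. Discard also those with $r_2>1/16$. For these, $2A$ contains a ball of radius $1/32$, so there are at most $16^d$ of them. If $K_0$ is large, at least $n/2\gtrsim k$ annuli remain. One of them satisfies

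$$\|W\|_{2A}^2\lesssim\|\hat g_X-g\|_N^2/k. \tag{15}$$

*Choice of move.* At least $M_1$ points of $X$ satisfy $r_1-h/2\le|x-x_0|\le r_2+h/2$. At least $M+1$ of these also satisfy $|x-x_0|\ge40qh$. Put $r=\max(r_1,20qh)$, so that $r<r_2$ and $h\le r/40$. Let $z$ be a grid point nearest to $x_0$. These $M+1$ points satisfy $r-h\le|x-z|\le r_2+h$.

Choose scales $\ell\in(r/2,r]$ and $\ell'\in(r_2/2,r_2]$, and choose $j\le32$ with $j\ell/16\in[0.8r,0.9r]$. The pruning with these parameters gives $X'=(X\setminus J)\cup C$, where

$$J\subset\{x:0.75r\le|x-x_0|\le1.2r_2\}.$$

Since $|J|>|C|$, we have $|X'|\le k-1$.

*Cost of the move.* Take a cutoff $\chi_1$ at scale $\ell'$, equal to one on $B(x_0,1.2r_2)$ and supported in $B(x_0,1.9r_2)$. Take a cutoff $\chi_2$ at scale $\ell$, equal to one on $B(x_0,0.6r)$ and supported in $B(x_0,0.7r)$. Then $\chi=\chi_1-\chi_2$ equals one on $J$ and is supported in $2A$.

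Let $v$ vanish on $X'$. Lemma 1, applied on $B(x_0,2r_2)$ and on $B(x_0,r)$, gives $\|\chi v\|_H\lesssim\|v\|_H$. Moreover, $\chi v$ agrees with $v$ on $X$ and vanishes on $Y$. Hence

$$L_{\hat g_X}(v)=L_{\hat g_X-g}(\chi v)=\langle W,\chi v\rangle_H\lesssim\|W\|_{2A}\|v\|_H.$$

By (10), (15) and (3), some $g'\in V_{X'}$ satisfies

$$\eta:=\|\hat g_X-g'\|_N^2\lesssim\|\hat g_X-g\|_N^2/k.$$

Finally, expand $R(X')\le\|(y-\hat g_X)+(\hat g_X-g')\|_N^2$. Since $\hat g_X-g'\in V_{X\cup C}$, the cross term is at most $2\sqrt{\eta\,G(C|X)}$. ∎

### B.3 Local minima

We prove (b), enlarging $K$ as necessary. Local optimality gives $G(C|X)\le M\lambda$ for every block. By (a),

$$R(X)-R(Y)\le G(Y|X)\lesssim\lambda|Y|.$$

This is the first inequality.

Put $\Gamma=\bar R(Y)+\lambda(|Y|+1)$. Then $\bar R(X)\lesssim\Gamma$. Since $\bar R(X)=\|\hat g_X-\hat g_Z\|_N^2$, and likewise for $Y$, we get $\|\hat g_X-\hat g_Y\|_N^2\lesssim\Gamma$.

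If $|X|<K_0(|Y|+1)$, then $\lambda|X|\lesssim\Gamma$. Otherwise, Lemma 3 and local optimality give $\lambda\le\eta+2\sqrt{M\lambda\eta}$ with $\eta\lesssim\Gamma/|X|$. This forces $\eta\gtrsim\lambda$, so again $\lambda|X|\lesssim\Gamma$. ∎

## Appendix C: Proof of Theorem 2

Let $\Pi_U$ be the empirical orthogonal projection onto $V_U$.

**Lemma 4** *There is an event $\Omega_N$ of probability at least $1-1/N$ on which (3) holds with a fixed $\kappa$ and, for all $U\subset Z$,*

$$\|\Pi_U\xi\|_N^2\le11\sigma_0^2|U|t,\qquad \sigma_0^2/4\le R(U)\le2f_{\max}^2+4\sigma_0^2. \tag{16}$$

**Proof.** For $g\in V_Z$ we have $\hat g(\omega)=\hat a(\omega)\hat\phi(\omega)$, where $\hat a$ is $h^{-1}\mathbb Z^d$-periodic. Let $I$ be the central period box, which contains $p$ frequencies. Since $\tau>d$, (2) gives $\sum_{j\in\mathbb Z^d}|\hat\phi(\omega+j/h)|\lesssim|\hat\phi(\omega)|$ for $\omega\in I$. Hence

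$$\|g\|_\infty\lesssim\sum_{\omega\in I}|\hat g(\omega)|\le\sqrt p\,\|g\|_2.$$

A basis $(e_j)$ of $V_Z$ that is orthonormal for the input law therefore satisfies $K_1:=\sup_x\sum_je_j(x)^2\lesssim p$. By the matrix Chernoff bound [20], its empirical Gram matrix has spectrum in $[1/2,3/2]$, except with probability at most $2p\,e^{-cN/K_1}\le N^{-2}$. This gives (3).

For $|U|=k\ge1$, the tail bound $\mathbb P(\chi_k^2>2k+3x)\le e^{-x}$, with $x=3k\log N$, shows that the first inequality in (16) fails with probability at most $N^{-3k}$. The sum over all $U$ is at most $2N^{-2}$.

Lastly, $R(Z)\le R(U)\le\|y\|_N^2$. Given the inputs, $NR(Z)/\sigma_0^2$ stochastically dominates a $\chi^2_{N-p}$ variable. The remaining bounds thus fail with exponentially small probability. ∎

**Lemma 5** *On $\Omega_N$, for $b\ge2\tau+6$,*

$$\pi(X)\propto e^{-\operatorname{pen}(X)}\bigl(\gamma_0+NR(X)\bigr)^{-(N+v_0)/2},$$

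*where, for every $z\in Z\setminus X$,*

$$\bigl|\operatorname{pen}(X\cup\{z\})-\operatorname{pen}(X)-\tfrac b2\log N\bigr|\le(\tau+3)\log N. \tag{17}$$

*Moreover, the minimum of the conditional densities of $(\Lambda,\delta^2)$ given $X$ and given $X\cup\{z\}$ has integral at least a positive constant.*

**Proof.** *Eigenvalues.* Let $g=\sum a_z\phi_z\in V_Z$. Testing $L_g$ against a sum of disjoint bumps of width $h$ and heights $a_z$ gives $\|g\|_2^2\gtrsim h^{2\tau-d}\|a\|^2$. Also $\|g\|_2^2\lesssim p\|a\|^2$. By (3), the eigenvalues of every $\mathbf D_X'\mathbf D_X$ lie in $[N^{-2\tau},N^3]$. Adding a centre multiplies the determinant by a Schur complement, which lies in the same interval.

Inserting the least squares amplitudes in the definition of $R_\delta$ gives

$$0\le R_\delta(X)-R(X)\lesssim N^{2\tau}\delta^{-2}. \tag{18}$$

*Integration of $\delta^2$.* Define

$$\vartheta_X(\delta)=\det\bigl(\mathbf I+\delta^{-2}(\mathbf D_X'\mathbf D_X)^{-1}\bigr)^{-1/2}\Bigl(\frac{\gamma_0+NR(X)}{\gamma_0+NR_\delta(X)}\Bigr)^{(N+v_0)/2}\le1.$$

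By (4), the conditional density of $\delta^{-2}$ is proportional to $\vartheta_X$ times the $\mathcal Ga(\alpha_{\delta^2}+k/2,N^b)$ density. By (16) and (18), $-\log\vartheta_X\lesssim N^{2\tau+1}\delta^{-2}$. The Gamma law has mean at most $N^{1-b}$, so the mean $\bar\vartheta_X$ of $\vartheta_X$ under it lies in $[1-1/N,1]$.

Writing $w_k$ for the marginal prior of $k$, we obtain the stated form of $\pi$, with

$$e^{-\operatorname{pen}(X)}=w_k\binom pk^{-1}\det(\mathbf D_X'\mathbf D_X)^{-1/2}\,N^{-bk/2}\,\Gamma(\alpha_{\delta^2}+k/2)\,\bar\vartheta_X. \tag{19}$$

*Integration of $\Lambda$.* Put $a_0=1/2+\varepsilon_1$ and $e_p(\Lambda)=\sum_{j\le p}\Lambda^j/j!$. Given $k$, the density of $\Lambda$ is proportional to $\Lambda^{k+a_0-1}e^{-\varepsilon_2\Lambda}/e_p(\Lambda)$. Integration by parts gives

$$k+a_0=\mathbb E\bigl[\Lambda(\varepsilon_2+e_p'/e_p)\mid k\bigr].$$

Since $0\le e_p'/e_p\le1$, we have $\mathbb E[\Lambda|k]\asymp k+1$. Hence $w_{k+1}/w_k=\mathbb E[\Lambda|k]/(k+1)\asymp1$.

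When a centre is added, the binomial factor in (19) changes by a ratio in $[1/N,N]$. The Gamma factor changes by a ratio between a positive constant and $\sqrt N$. Multiplying all these bounds gives (17).

*Overlap.* Suppose that one density is obtained from another by weighting with $w/\mathbb Ew$, where $w\ge0$ and $\mathbb Ew^2\lesssim(\mathbb Ew)^2$. By the Paley–Zygmund inequality, their minimum has integral $\mathbb E\min(1,w/\mathbb Ew)\gtrsim1$.

This applies to the two laws of $\Lambda$, with $w=\Lambda$, because $\mathbb E[\Lambda^2|k]=\mathbb E[\Lambda|k]\,\mathbb E[\Lambda|k+1]$. It applies to the two Gamma laws above, with $w=\delta^{-1}$. The true conditional laws of $\delta^{-2}$ are within $1/N$ of these in total variation. Since $\Lambda$ and $\delta^2$ are independent given $X$, the claim follows. ∎

**Proof of (7).** Work on $\Omega_N$, and let $X$ be a near-mode of size $k$. By (16), the function $\frac{N+v_0}2\log(\gamma_0+NR)$ has derivative comparable to $N$ over the range of $R$.

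By (17), a block birth increases the penalty by at most $Mb\log N$. As $X$ is a near-mode, it follows that

$$G(C|X)\lesssim bt\quad\text{for every block }C. \tag{20}$$

Theorem 1(a) gives $G(Y|X)\lesssim b|Y|t$. Put $\Gamma=\|f-g\|_N^2+b(|Y|+1)t$. We have

$$\hat g_X-g=(\hat g_X-\hat g_{X\cup Y})+\Pi_{X\cup Y}\xi+\Pi_{X\cup Y}(f-g),$$

and the first term has squared norm $G(Y|X)$. With (16), this gives

$$\|\hat g_X-g\|_N^2\lesssim\Gamma+kt. \tag{21}$$

Suppose that $kt\ge\Gamma$ and $k\ge K_0(|Y|+1)$. Then Lemma 3 applies with $\eta\lesssim t$, and (20) gives $R(X')-R(X)\lesssim\sqrt b\,t$. The pruning changes at most $m$ centres and reduces their number. By (17),

$$\log\frac{\pi(X')}{\pi(X)}\ge\Bigl(\frac b2-m(\tau+3)-K_2\sqrt b\Bigr)\log N,$$

where $K_2$ does not depend on $b$. For $b\ge b_0$ this exceeds $(m+1)\log N$, which is impossible at a near-mode.

Hence $kt\lesssim\Gamma$. Now (21), (3) and the triangle inequality give (7). ∎

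**Proof of (8).** Let $Y\subset\mathbb T$ be finite. We claim that some $Y'\subset Z$ satisfies $|Y'|\lesssim|Y|$ and

$$\operatorname{dist}_2(f,V_{Y'})\lesssim\operatorname{dist}_2(f,V_Y)+\operatorname{dist}_2(f,V_Z). \tag{22}$$

Take the uniform partition of side $qh$, and select the cubes for which $3Q$ meets $Y$. Let $\chi$ be the sum of their cutoffs, and let $Y'$ be the union of their sets $Z\cap3Q$.

Suppose that $v$ vanishes on $Y'$. Then $\chi v$ vanishes on $Z$, and $(1-\chi)v$ vanishes on $Y$. By Lemma 1, both have norm $\lesssim\|v\|_H$. Applying (10) to $L_f(v)=L_f(\chi v)+L_f((1-\chi)v)$ proves (22).

In (7), take $g$ to be the $L^2$ projection of $f$ onto $V_{Y'}$. It does not depend on the data, so $\mathbb E\|f-g\|_N^2\lesssim\|f-g\|_2^2$. Take expectations, and then the infimum over $Y$. ∎

## Appendix D: Proof of Theorem 3

Fix data in $\Omega_N$. For either sampler, $(X^{(i)})$ is a Markov chain whose kernel $P$ preserves $\pi$ and has $P(X,X)\ge1/2$. Put $F(X,X')=\pi(X)P(X,X')$. Let $\nu_i$ be the law of $X^{(i)}$, and define

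$$\psi_i=\sqrt{\nu_i/\pi},\qquad\Delta_i=\mathrm{KL}(\nu_i\|\pi)-\mathrm{KL}(\nu_{i+1}\|\pi).$$

**Step 1: entropy dissipation.** This is a discrete-time form of the argument in [17]. By (16) and (17), $\log\pi$ varies by $O(bN)$ over the $2^p$ states. Hence

$$\sum_{i<T}\Delta_i\le\max_X\log\frac1{\pi(X)}\lesssim bN. \tag{23}$$

Expanding the logarithms shows that $\Delta_i$ is the Kullback–Leibler divergence between two probability laws on pairs, namely $F(X,X')\psi_i(X)^2$ and $F(X,X')\psi_{i+1}(X')^2$. It dominates their squared Hellinger distance:

$$\sum_{X,X'}F(X,X')\bigl(\psi_i(X)-\psi_{i+1}(X')\bigr)^2\le\Delta_i.$$

The diagonal terms give $\sum_X\pi(X)(\psi_i(X)-\psi_{i+1}(X))^2\le2\Delta_i$. Combining the two inequalities,

$$\sum_{X,X'}F(X,X')\bigl(\psi_i(X)-\psi_i(X')\bigr)^2\le6\Delta_i. \tag{24}$$

**Step 2: time spent away from near-modes.** Let $\mathcal B$ be the set of states that are not near-modes. For $X\in\mathcal B$, choose a local move $X\to X^+$ with $\pi(X^+)\ge N^{m+1}\pi(X)$. At most $N^m$ states differ from a given state in at most $m$ centres. Therefore $\sum_{X\in\mathcal B}\pi(X)\psi_i(X^+)^2\le1/N$, and

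$$\nu_i(\mathcal B)\le\frac2N+2\sum_{X\in\mathcal B}\pi(X)\bigl(\psi_i(X)-\psi_i(X^+)\bigr)^2. \tag{25}$$

*Sampler II.* The move $X\to X^+$ is proposed with probability $\gtrsim1/N$, and its reverse with probability at least $N^{-m}/4$. Thus $F(X,X^+)\gtrsim\pi(X)/N$. By (24), the sum in (25) is $\lesssim N\Delta_i$.

*Sampler I.* If $U$ and $U'$ differ in one centre, both proposals between them have probability at least $1/(4p)$. The overlap bound in Lemma 5 then gives

$$F(U,U')\ge N^{-1}\min\{\pi(U),\pi(U')\}.$$

Join $X$ to $X^+$ by making all the births first and then all the deaths. This path has at most $m$ steps. Each state on it is obtained from $X$ or from $X^+$ by adding at most $m$ centres. Adding centres cannot increase $R$, so by (17) each state has probability at least $N^{-mb}\pi(X)$.

Each transition is used by at most $N^m$ such paths. By the Cauchy–Schwarz inequality and (24), the sum in (25) is $\lesssim N^{m(b+1)+1}\Delta_i$.

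In both cases, (23) and the lower bound on $T$ yield

$$\frac1T\sum_{i<T}\nu_i(\mathcal B)\lesssim\frac bN. \tag{26}$$

**Step 3: the sampled networks.** Given $(X,\delta^2,\sigma^2)$, the amplitudes are Gaussian with covariance $\sigma^2(\mathbf D_X'\mathbf D_X+\delta^{-2}\mathbf I)^{-1}$. The mean network is the ridge fit, whose squared empirical distance from $\hat g_X$ is at most $R_\delta(X)-R(X)$. Also,

$$\mathbb E[\sigma^2|X,\delta^2]=\frac{\gamma_0+NR_\delta(X)}{N+v_0-2}\lesssim1,\qquad\mathbb E[\delta^{-2}|X]\le2N^{1-b}.$$

Hence, by (18) and (3),

$$\mathbb E\bigl[\|f^{(i)}-\hat g_X\|_2^2\,\big|\,X^{(i)}=X\bigr]\lesssim(|X|+1)/N.$$

For every state, (3) and (16) give $\|\hat g_X-f\|_2^2+|X|t\lesssim1$. By (26), the states in $\mathcal B$ thus contribute $O(b/N)$ to (9). The near-modes are covered by (8). Since $\rho_N(f)\ge t$, this proves (9).

The bound for $\bar f$ follows by convexity, because the complement of $\Omega_N$ contributes at most $4f_{\max}^2/N$. ∎

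## Appendix E: Proof of Corollary 1

It suffices to show that $\rho_N(f)\lesssim t^{2s/(2s+d)}$. The required approximation bound is a periodic relative of those in [12]. We derive it with the adaptive partitions of Birman and Solomyak [21].

For $\omega\ne0$,

$$\|\omega\|^\tau=\sum_{|\gamma|=\tau}\frac{\tau!}{\gamma!}\,\frac{\omega^\gamma}{\|\omega\|^\tau}\,\omega^\gamma.$$

Consequently,

$$L_f(v)=\hat f(0)\int v+\sum_{|\gamma|=\tau}\int f_\gamma\,\partial^\gamma v,$$

where each $f_\gamma$ is a constant multiple of an iterated Riesz transform of $f$. These transforms are bounded on $L^r(\mathbb T)$ and commute with translations and derivatives. Hence $\|f_\gamma\|_{W^{s,r}}\lesssim1$.

Put $\theta=s-d/r+d/2$, which exceeds $d/2$, and define

$$e(Q)=\ell_Q^\theta\sum_\gamma|f_\gamma|_{W^{s,r}(3Q)}.$$

By [19] and Sobolev embedding, there are polynomials $P_{\gamma,Q}$ of degree less than $\tau$ with $\|f_\gamma-P_{\gamma,Q}\|_{L^2(3Q)}\lesssim e(Q)$. Over the dyadic cubes of any one side $\ell$, bounded overlap gives

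$$\sum_{\ell_Q=\ell}e(Q)^r\lesssim\ell^{\theta r}. \tag{27}$$

Choose a scale $\ell_1\asymp t^{1/(2s+d)}$ and put $\epsilon=\ell_1^{s+d/2}$. Apply Lemma 2, starting at scale $\ell_1$ and calling $Q$ admissible if $e(Q)\le\epsilon$. By (27), the number of subdivided cubes is

$$\lesssim\sum_{\ell\le\ell_1}(\ell^\theta/\epsilon)^r\lesssim\ell_1^{-d}.$$

The partition therefore has $O(\ell_1^{-d})$ cubes. Its non-admissible cubes have side $qh$. Applying (27) to them, and using $r\le2$, gives

$$\sum_Qe(Q)^2\lesssim\ell_1^{-d}\epsilon^2+h^{2\theta}=\ell_1^{2s}+h^{2\theta}.$$

Let $Y=\bigcup_Q(Z_{\ell_Q}\cap Q^*)$, so that $Y\subset Z$ and $|Y|\lesssim\ell_1^{-d}$. Suppose that $v$ vanishes on $Y$ and $\|v\|_H\le1$. Lemma 1 gives $|\int v|\lesssim\ell_1^\tau$. Integration by parts shows that $\partial^\gamma(\chi_Qv)$ is orthogonal to $P_{\gamma,Q}$. Hence, by Lemma 1 again,

$$\Bigl|\int f_\gamma\,\partial^\gamma v\Bigr|=\Bigl|\sum_Q\int(f_\gamma-P_{\gamma,Q})\,\partial^\gamma(\chi_Qv)\Bigr|\lesssim\sum_Qe(Q)\|v\|_{Q^*}\lesssim\Bigl(\sum_Qe(Q)^2\Bigr)^{1/2}.$$

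By (10),

$$\operatorname{dist}_2(f,V_Z)^2\le\operatorname{dist}_2(f,V_Y)^2\lesssim\ell_1^{2s}+h^{2\theta}.$$

Since $2\theta>d$ and $h^d\asymp(\log^2N)/N$, we have $h^{2\theta}\lesssim1/N$. Therefore

$$\rho_N(f)\lesssim\ell_1^{2s}+\ell_1^{-d}t\lesssim t^{2s/(2s+d)}.\qquad∎$$

## References

[1] Chen, S., Cowan, C.F.N. & Grant, P.M. (1991) Orthogonal least squares learning algorithm for radial basis function networks. *IEEE Transactions on Neural Networks* **2**:302-309.

[2] Holmes, C.C. & Mallick, B.K. (1998) Bayesian radial basis functions of variable dimension. *Neural Computation* **10**:1217-1233.

[3] Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**:711-732.

[4] Andrieu, C., de Freitas, J.F.G. & Doucet, A. (2000) Robust full Bayesian methods for neural networks. *Advances in Neural Information Processing Systems* **12**.

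[5] Qin, Q. (2023) Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

[6] McDonald, C. & Barron, A.R. (2024) Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

[7] Nguyen, H.D., Westerhout, J. & Arbel, J. (2026) Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

[8] Tan, Y.S., Ronen, O., Saarinen, T. & Yu, B. (2024) The computational curse of big data for Bayesian additive regression trees: a hitting time analysis. arXiv:2406.19958.

[9] Yang, Y., Wainwright, M.J. & Jordan, M.I. (2016) On the computational complexity of high-dimensional Bayesian variable selection. *The Annals of Statistics* **44**:2497-2532.

[10] Das, A. & Kempe, D. (2011) Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *International Conference on Machine Learning*.

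[11] Kelner, J.A., Koehler, F., Meka, R. & Rohatgi, D. (2021) On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

[12] DeVore, R. & Ron, A. (2010) Approximation using scattered shifts of a multivariate function. *Transactions of the American Mathematical Society* **362**:6205-6229.

[13] Santin, G., Wenzel, T. & Haasdonk, B. (2023) On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. arXiv:2307.09811.

[14] Avesani, S., Iske, A., Multerer, M. & Wenzel, T. (2026) Greedy multiscale kernel algorithms. arXiv:2610.21615.

[15] Fefferman, C., Israel, A. & Luli, G.K. (2014) Sobolev extension by linear operators. *Journal of the American Mathematical Society* **27**:69-145.

[16] Grigor'yan, A., Netrusov, Y. & Yau, S.-T. (2004) Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry* **9**:147-217.

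[17] Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. & Wu, D.X. (2024) Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[18] Donoho, D.L. & Johnstone, I.M. (1998) Minimax estimation via wavelet shrinkage. *The Annals of Statistics* **26**:879-921.

[19] Dupont, T. & Scott, R. (1980) Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* **34**:441-463.

[20] Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**:389-434.

[21] Birman, M.S. & Solomyak, M.Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2**:295-317.
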